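\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Order}{\mathcal{O}}
\newcommand{\Iup}{I_{\text{up}}}
\newcommand{\Idown}{I_{\text{down}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Convergence Threshold of Planning-ahead SMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The planning-ahead SMO algorithm (PA-SMO) trains support vector machines
with steps longer than the Newton step. Its convergence proof relies on a
safeguard which takes full effect when a step exceeds $1+\eta$ times the
Newton step, for a parameter $\eta<1$. We show that, in exact arithmetic,
the algorithm converges on every problem if and only if $\eta\le1$. For
each $\eta>1$ there is an open set of Gaussian kernel problems with twelve
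examples on which, started at zero, it is attracted to a cycle of
non-optimal points for every order of the data. Without the safeguard it
already fails on an explicit linear problem with six suitably ordered
examples. Finally, for every $N$ we give an open set of Gaussian kernel
problems with ten examples which standard SMO solves from zero within nine
iterations, while PA-SMO needs more than $N$.
\end{abstract}

\section{Introduction}

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be examples with labels
$y_i\in\{\pm1\}$, let $K$ be the Gram matrix of a positive semi-definite
kernel on the inputs, and let $C>0$. The corresponding support vector
machine (SVM) is found by solving
\begin{align}
 \text{maximize}\quad & f(\alpha)=y^T\alpha-\tfrac12\alpha^TK\alpha
 \label{eq:QP}\\
 \text{s.t.}\quad & \textstyle\sum_i\alpha_i=0
 \quad\text{and}\quad L_i\le\alpha_i\le U_i \text{ for all } i, \notag
\end{align}
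where $[L_i,U_i]$ is $[0,C]$ for positive and $[-C,0]$ for negative
examples. We write $f^*$ for the optimal value.

Sequential minimal optimization (SMO)~\cite{platt} solves this problem by
exact line searches on pairs of variables. Glasmachers~\cite{pa} proposed
to choose the step size in anticipation of the next pair instead. Such a
step can decrease $f$. He left the convergence of the basic method open,
added a safeguard with a parameter $\eta\in(0,1)$, and proved convergence
of the resulting PA-SMO algorithm. In his experiments PA-SMO was never
significantly worse than SMO.

We determine how far these findings extend. The basic method can fail to
converge (Theorem~\ref{thm:six}). The convergence theorem extends to
$\eta=1$ and to no larger value (Corollary~\ref{cor:threshold}). Even with
the safeguard, the number of iterations of PA-SMO cannot be bounded in
terms of $\ell$ and the number of iterations of SMO
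(Theorem~\ref{thm:slow}). All statements refer to exact arithmetic without
shrinking.

\section{State of the Art}

Let $G=\nabla f(\alpha)=y-K\alpha$, $\Iup=\{i\mid\alpha_i<U_i\}$ and
$\Idown=\{i\mid\alpha_i>L_i\}$. All algorithms in this paper stop as soon
as the gap
\[
 \psi(\alpha)=\max_{i\in\Iup}G_i-\min_{j\in\Idown}G_j
\]
is at most the accuracy $\varepsilon\ge0$, typically $0.001$.

A working set $B=(i,j)$ has the direction $v_B=e_i-e_j$, the
\emph{slope} $v_B^TG$ and the \emph{curvature} $v_B^TKv_B$. Its Newton
step size and Newton gain are
\[
 \mu^*=\frac{v_B^TG}{v_B^TKv_B},\qquad
 \tilde g_B=\frac{(v_B^TG)^2}{2\,v_B^TKv_B}.
\]
Both are infinite if only the curvature vanishes. The \emph{SMO step} is
the Newton step truncated to the box. It is called \emph{clipped} if the
truncation shortens it and \emph{free} otherwise. The increase of $f$ in
this step is the exact gain $g_B\le\tilde g_B$. Standard SMO, as
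implemented in LIBSVM, uses the selection of Fan et al.~\cite{fan},
\begin{equation}\label{eq:wss}
 i\in\arg\max\{G_n\mid n\in\Iup\},\qquad
 j\in\arg\max\{\tilde g_{(i,n)}\mid n\in\Idown,\ G_n<G_i\}.
\end{equation}
Our examples remain valid if the restriction $G_n<G_i$ is dropped. At the
usual starting point $\alpha=0$ all positive examples tie for the first
index, and the order of the data decides among them.

Convergence of SMO is well understood~\cite{keerthi,fan,chen,lopez}, and
there are rates for it and for related selection
rules~\cite{list,ramesh}. Conjugate SMO~\cite{csmo} also makes use of
earlier iterations and is known to converge. These results concern
methods which improve the objective in every step. The closest negative
result we know of is due to Glasmachers and Igel~\cite{mg}. Their
maximum-gain selection can get stuck at a non-optimal point unless it is
combined with a fallback rule. Our examples are of a different kind, since
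every selected pair admits a gain bounded away from zero. Refuting
convergence by an attracting cycle is a familiar technique, used for
instance for the heavy ball method in~\cite{lessard}.

The number $2$ is the classical limit for a \emph{constant} relaxation
factor~\cite{young}. This does not settle what happens when long steps are
interleaved with ordinary ones. In gradient descent such steps can even
improve the worst-case guarantee~\cite{grimmer}, and in PA-SMO every long
step lies between two exact line searches.

\section{Planning Ahead and its Safeguard}

We recall the algorithms of~\cite{pa}. Let $B$ be the current and $B'$ the
previous working set. A \emph{planning attempt} maximizes
$f(\alpha+\mu v_B+\mu'v_{B'})$ over $(\mu,\mu')\in\R^2$. It succeeds if the
maximizer is unique and neither the step $\mu v_B$ nor the subsequent step
$\mu'v_{B'}$ reaches a bound. Then only the \emph{planning step}
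$\mu v_B$ is carried out. If the attempt fails, the SMO step on $B$ is
taken.

The basic method \cite[Algorithm~2]{pa} always selects by~\eqref{eq:wss}
and attempts to plan after every SMO step. PA-SMO attempts to plan only
after a free SMO step. In this case the slope of $B'$ vanishes, and
\begin{equation}\label{eq:ratio}
 \mu=\omega\mu^*,\qquad
 \omega=\left(1-\frac{(v_B^TKv_{B'})^2}
 {(v_B^TKv_B)(v_{B'}^TKv_{B'})}\right)^{-1}\ge1 .
\end{equation}
We call $\omega$ the \emph{ratio} of the planning step. The step changes
$f$ by $\omega(2-\omega)\tilde g_B$. Together with the planned step on $B'$
it would gain $\omega\tilde g_B$.

The next iteration need not select $B'$, however. The safeguard consists
of two changes to the selection in that iteration:
\begin{itemize}
\item[(C)] The \emph{candidate} $B'$ replaces the selected pair if its
 gain is larger.
\item[(E)] The \emph{exact} gain $g$ replaces $\tilde g$ in all
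 comparisons.
\end{itemize}

\begin{definition}
A \emph{variant} is an algorithm which attempts to plan exactly after free
SMO steps and selects by~\eqref{eq:wss}, except that directly after a
planning step it may apply (C), (E), or both. If it applies both, the
planning step is \emph{guarded}. For $\eta>0$, PA-SMO$(\eta)$ is the
variant which applies (C) after every planning step, and in addition (E)
if $\omega>1+\eta$.
\end{definition}

Theorem~2 of~\cite{pa} states that PA-SMO$(\eta)$ converges for $\eta<1$.
It is also reported there that (E) performs badly in practice, so one
would like to take $\eta$ as large as possible.

Our definition follows the text and the proofs of~\cite{pa}. In the
pseudocode of its Algorithms~3 and~5 two branches are interchanged, so
that the modified selection is used after SMO steps and
rule~\eqref{eq:wss} after planning steps. This appears to be a misprint.
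We call that algorithm the \emph{printed version}.

\section{Behavior without the Safeguard}

All our datasets consist of pairs $k+$, $k-$ of a positive and a negative
example, which we call partners. Different pairs lie far apart, so that
\eqref{eq:wss} chooses $j$ as the partner of $i$. The selection is then
decided by the largest gradient component alone, and this may have little
to do with the gain. Here is a small instance, with the linear kernel
on~$\R^5$ and $C=5/18$:
\begin{equation}\label{eq:six}
\begin{aligned}
 x_{0+}&=(3,3,0,0,0), & x_{0-}&=(-3,-3,0,0,0),\\
 x_{1+}&=(1,1,-1,0,120), & x_{1-}&=(7,7,5,0,120),\\
 x_{2+}&=(-7,-7,0,-5,-120), & x_{2-}&=(-1,-1,0,1,-120).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:six}
Start at $\alpha=0$ on the dataset~\eqref{eq:six}, ordered such that the
first index selected is $0+$, and let $\varepsilon<1/6$. Then the basic
method never stops, and $f$ stays bounded away from $f^*$. The same holds
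for the printed version.
\end{theorem}

\begin{proof}
Consider points with $\alpha_{k\pm}=\pm\beta_k/36$, where
$0\le\beta_k\le10$, and put
\[
 z=1-\beta_0+\beta_1+\beta_2,\qquad p_1=4-\beta_1,\qquad p_2=\beta_2-4 .
\]
Then $\beta_0=9-z-p_1+p_2$. In the order $0+,0-,1+,1-,2+,2-$ we have
\[
 6G=(6z,\ -6z,\ 2z+p_1,\ 14z-5p_1,\ -14z-5p_2,\ -2z+p_2).
\]
The gradient vanishes at $\beta=(9,4,4)$, which is thus optimal. The
formula is symmetric under exchanging $p_1$ with $p_2$, $z$ with $-z$,
$0+$ with $0-$, and $1\pm$ with $2\mp$. We describe states on ``side~1''
and obtain side~2 by this symmetry.

The three pairs have curvatures $72$, $108$ and $108$. A step on pair~0
changes only $z$, and its Newton step gives $z=0$. A step on pair~1
preserves $z+p_1$ and $p_2$, and its Newton step gives $z=p_1/2$. Planning
with pair~0 and one other pair, in either order, has ratio $3$. With
pair~1 it aims at $\beta_1=4$, $\beta_0=9+p_2$, and with pair~2 at
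$\beta_2=4$, $\beta_0=9-p_1$. For $|p_1|,|p_2|\le4$ the former attempt
succeeds exactly if $p_2<1$, and the latter always does.

In the following four states $p>0$ and $p_2=q\ge0$.
\begin{center}\small
\begin{tabular}{c|c|c|l|c}
state & $(z,p_1)$ & condition & \multicolumn{1}{c|}{$6G$} & $i$\\ \hline
Z & $(0,p)$ & $q\le p$ & $(0,\ 0,\ p,\ -5p,\ -5q,\ q)$ & $1+$\\
S & $(p,0)$ & $q\le p$ & $(6p,\ -6p,\ 2p,\ 14p,\ -14p-5q,\ q-2p)$ & $1-$\\
A & $(p/2,p)$ & $q\le3p/2$ & $(3p,\ -3p,\ 2p,\ 2p,\ -7p-5q,\ q-p)$ & $0+$\\
P & $(-p,p)$ & $q\le3p/2$ & $(-6p,\ 6p,\ -p,\ -19p,\ 14p-5q,\ 2p+q)$ & $2+$
\end{tabular}
\end{center}
The only possible tie for $i$ is in state~Z with $p=q$, and there the
other choice corresponds to side~2. In each row the slope between $i$ and
its partner is at least $p/2$, and no two components of $G$ differ by more
than $11p/2$. Any working set that mixes two pairs has curvature at least
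$120^2>11^2\cdot108$. Hence $j$ is the partner of $i$.

State~A is entered by a Newton step on the pair of its side. There are two
ways to continue.
\begin{itemize}
\item \emph{Growth.} If planning succeeds, it leads to state~P. The next
 Newton step replaces $q$ by $2(p+q)/3$ and gives state~A on the other
 side.
\item \emph{Reduction.} If planning fails, a Newton step leads to state~Z
 on the side of the larger of $p_1,p_2$. It is followed by a Newton step,
 or by a planning step to~S and a Newton step. In both cases the larger
 number is multiplied by $2/3$, and we are in state~A on its side.
\end{itemize}

The first iteration gives $\beta=(1,0,0)$ and
$6G=(0,0,4,-20,20,-4)$. The second one is a planning step on pair~2. It
gives $\beta=(1,0,4)$ and $6G=(24,-24,12,36,-56,-8)$. Since
$1-\notin\Iup$, the third one is a Newton step on pair~0. In these
iterations, too, all differences of $G$ are at most $11$ times the slope
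of the pair of~$i$. We are now in state~Z with $(p_1,p_2)=(4,0)$. The run
proceeds to state~A on side~1 with $(8/3,0)$, and by growth to state~A on
side~2 with $(8/3,16/9)$.

We claim that from here on every state~A satisfies $q\le3p/2$ and
\begin{equation}\label{eq:inv}
 1/2\le p_1/p_2\le2,\qquad 2/3\le p_2<2 .
\end{equation}
After growth the new quotient $p/q$ lies in $[1,2]$, and after reduction
in $[2/3,4/3]$. Growth of $p_2$ requires $p_2<1$ and multiplies it by a
factor in $[1,2]$. Reduction requires $p_2\ge1$. This proves the claim,
provided that all Newton steps are free. For pairs~1 and~2 this follows
from $0<p_1<4$ and $0<p_2<2$. The Newton step on pair~0 starts on side~1,
where $p_1\ge2p_2/3$, and ends at $\beta_0=9-p_1+p_2\in(5,10)$. The same
bounds show that the indices $i$ in the table belong to $\Iup$.

By~\eqref{eq:inv} we have $p\ge1/3$. So the selected slope, and with it
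$\psi$, is always at least $1/6$. As $f^*$ is the unconstrained maximum,
$f^*-f$ is at least the Newton gain, which is at least $(1/6)^2/216$.

All SMO steps of this run are free. The printed version therefore differs
only by offering the last but one working set in states~A and~Z, compared
by Newton gain. In state~A this is pair~0 or the pair just optimized. In
state~Z it is pair~1 or~2, and the selected pair is the better of these.
So the run is unchanged.
\end{proof}

On this dataset (C) alone would lead to the optimum in five iterations.
To defeat (C), and to bring the ratio close to $2$, we need finer control.

\section{Controlling the Working Set Selection}

We show that rule~\eqref{eq:wss} can imitate a coordinate method whose
selection is governed by affine functions that we are largely free to
choose.

\begin{definition}
A \emph{model} consists of a function
$F(\beta)=b^T\beta-\frac12\beta^TH\beta$ on $\{\beta\in\R^n\mid\beta\ge0\}$
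with $H$ positive definite, and of affine \emph{scores} $s_k^+,s_k^-$ such
that $s_k^+-s_k^-=W_k\,\partial_kF$ with constants $W_k>0$. The score
$s_k^+$ is always \emph{eligible}, and $s_k^-$ is eligible if $\beta_k>0$.
\end{definition}

A \emph{run} of a model selects in each iteration the coordinate with the
largest eligible score. Steps and gains are defined as before, with unit
vectors as directions. An \emph{SMO run} takes only SMO steps. A
\emph{planning run} starts with an SMO step and attempts to plan after
each free one. A run may be cut off after finitely many iterations.

\begin{definition}
A run is \emph{strict} if in each iteration the following holds.
\begin{itemize}
\item[(S1)] The largest eligible score is unique. It is either $s_k^+$
 with $\partial_kF>0$ or $s_k^-$ with $\partial_kF<0$.
\item[(S2)] A planning attempt succeeds. In an SMO step the Newton step
 does not end exactly at the bound.
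\item[(S3)] After a planning step, the candidate is the selected
 coordinate or has a strictly smaller Newton gain.
\end{itemize}
A strict run is \emph{stable} if it is bounded, the exact gains of the
selected coordinates are bounded away from zero, and it persists in the
following sense. For each $\rho>0$, all sufficiently small perturbations
of the model and of the positive coordinates of the starting point yield a
strict run with the same coordinates and types of steps, which stays
within distance $\rho$ of the given one.
\end{definition}

\begin{lemma}\label{lem:stable}
(a) A finite strict run is stable.

(b) Let a strict planning run of $T$ iterations lead from $\hat\beta$ back
to $\hat\beta$ and end with a clipped step. Let $V$ be the span of the
coordinates that are positive at $\hat\beta$, and let $\Phi:V\to V$ be the
affine map composed of these $T$ steps. Assume that its linear part has
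spectral radius below one. Then $\hat\beta$ has a neighborhood in $V$ such
that each strict planning run entering it by a clipped step extends to an
infinite stable run. This run and its small perturbations converge to
periodic runs of period~$T$.
\end{lemma}

\begin{proof}
A step of a given type on given coordinates is an affine map which depends
continuously on the model. In a strict run a coordinate is zero only if it
started at zero and was never moved, or if its last step was clipped. A
small perturbation therefore preserves the eligible scores, as well as
finitely many strict inequalities. This gives (a), and it shows that
$\Phi$ maps $V$ to itself.

For (b) choose a norm in which $\Phi$ is a contraction, and a closed ball
around $\hat\beta$ on which the same $T$ iterations are performed and are
strict. By compactness their gains are bounded below, and all of this
remains true for nearby models. The perturbed maps are contractions of the
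ball into itself, with a common constant below one. Their orbits thus
converge and stay uniformly close to those of $\Phi$. Take the interior of
the ball as the neighborhood and apply (a) to the initial part of the run.
\end{proof}

\begin{lemma}\label{lem:realize}
Consider a model with $n$ coordinates. For the starting point $0$ and for
all starting points $\tau e_k$ with small $\tau>0$, let a stable planning
run be given, and optionally also a stable SMO run. Then there are
$\gamma,C>0$, labels, and a non-empty open set of tuples of $\ell=2n+2$
inputs in $\R^\ell$ for which problem~\eqref{eq:QP} with the kernel
$\exp(-\gamma\|x-x'\|^2)$ has the following property.

Start a variant at $\alpha=0$ with $\varepsilon\le1$ and any order of the
data. After at most two iterations it follows, up to scaling, a small
perturbation of one of the given planning runs, and it does not stop
before that run ends. The only condition is that it guards no planning
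step which in the run is followed by a clipped step. Standard SMO follows
one of the given SMO runs in the same way. The perturbation can be made as
small as we wish.
\end{lemma}

\begin{proof}
\emph{Preparation.} Rescaling the coordinates, or multiplying $F$ and all
scores by a common positive factor, does not change the runs. By the first
operation we achieve $W_k=1$. By the second we make all $\tau_k=2/H_{kk}$
small enough. We fix the finitely many runs starting at $0$ and at the
points $\tau_ke_k$. Since they are bounded, there is an affine function
$s_0$ on $\R^n$ such that
\begin{itemize}
\item[(i)] $\partial_ks_0>\partial_ks_l^\pm$ for all $k,l\ge1$,
\item[(ii)] in each iteration of these runs the largest eligible score is
 at least $s_0+2$.
\end{itemize}
For $k\ge1$ put $s_k=(s_k^++s_k^-)/2$.

\emph{The Gram matrix.} We use the pairs $k\pm$ for $k=0,\dots,n$. The
vectors $v_k=e_{k+}-e_{k-}$ and $m_k=e_{k+}+e_{k-}$ form a basis of
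$\R^\ell$. We consider points
$\alpha=\theta Cv_0+\sum_{k\ge1}\beta_kv_k$ with $\theta\in[0,1]$. Define a
symmetric matrix $K$ by
\[
 v_k^TKv_l=H_{kl},\qquad v_0^TKv_k=\frac{2-b_k}{C},\qquad
 v_0^TKv_0=\frac1C\qquad(k,l\ge1),
\]
by $m_k^TKm_k=M$ and $m_k^TKm_l=0$ for $k\ne l$, and by choosing the
entries $m_k^TKv_l$ such that
\[
 \tfrac12m_k^TG=s_k(\beta)-(1-\theta)s_k(0)\qquad(k\ge0).
\]
This is possible because $m_k^Ty=0$ and the right hand side is linear in
$(\theta,\beta)$. By Schur complements, the block belonging to the $v_k$
is positive definite for large $C$, and then so is $K$ for large $M$.
For bounded $\beta$ and $k\ge1$ we get
\begin{align}
 \theta=0:\quad & G_{k\pm}=\pm1+s_k^\pm(\beta)-s_k^\pm(0), \notag\\
  & G_{0\pm}=\pm1+s_0(\beta)-s_0(0)+\Order(1/C), \label{eq:before}\\
 \theta=1:\quad & G_{k\pm}=s_k^\pm(\beta), \notag\\
  & G_{0\pm}=s_0(\beta)\pm\tfrac12+\Order(1/C). \label{eq:after}
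\end{align}
Fix $C$ so large that the error terms are negligible below and that $C$
exceeds, with a margin, all coordinates of the points, Newton points and
planned points of our runs.

At the points under consideration $G$ does not depend on $M$, whereas a
working set that mixes two pairs has curvature $M/2+\Order(1)$. Its gains
tend to zero uniformly as $M\to\infty$. An example lies in $\Iup$ exactly
if its partner lies in $\Idown$, and in all iterations below the gains of
the pair of $i$ are bounded away from zero. We can therefore fix $M$ such
that $j$ is always the partner of $i$, with or without~(E).

\emph{The first two iterations.} If the first index is $0+$, the Newton
step $2C$ is clipped, and we reach $\theta=1$, $\beta=0$. If it is $k+$
with $k\ge1$, a free step leads to $\beta=\tau_ke_k$. By~\eqref{eq:before}
and~(i) the next index is $0+$. Its pair has slope $2+\Order(1/C)>1$, so
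the algorithm continues, and the Newton step exceeds $C$. A planning step
would be at least as long. Hence a clipped step leads to $\theta=1$,
$\beta=\tau_ke_k$.

\emph{The later iterations.} Now~\eqref{eq:after} applies, and for $k\ge1$
membership in $\Iup$ means eligibility. We have $0+\notin\Iup$, and $0-$
is not selected because of~(ii). Since $0+\in\Idown$, condition~(ii) also
gives $\psi>1$. Thus \eqref{eq:wss} follows the run. By (S3), applying (C)
alone changes nothing. If the selected step is free, its exact gain equals
its Newton gain, and then (C) together with (E) changes nothing either.

\emph{Perturbation.} For a matrix close to $K$ the gradient at $\theta=1$
defines a nearby model, and the $\tau_k$ change only slightly. The runs are
stable, and the other inequalities used above hold with a uniform margin.
So the conclusions hold in a neighborhood of $K$.

Because $\sum_i\alpha_i=0$, the algorithms depend on $K$ only through the
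squared distances $D_{ij}=K_{ii}-2K_{ij}+K_{jj}$. Distances $D'$ close to
$D$ belong to the nearby matrix $K-(D'-D)/2$. Choose inputs in $\R^\ell$
with inner products $K_{ij}$. The Gaussian kernel divided by $2\gamma$ has
$D'_{ij}=(1-e^{-\gamma D_{ij}})/\gamma$, which tends to $D_{ij}$ as
$\gamma\to0$. Fix a small $\gamma$. Dropping the factor $1/(2\gamma)$ and
replacing $C$ by $C/(2\gamma)$ rescales $\alpha$ and leaves $G$ unchanged.
All nearby inputs work as well.
\end{proof}

\section{The Convergence Threshold}

We now construct a cycle with ratios just above $2$. One coordinate $w$
swings back and forth, and each swing loses a little. Each turning point
has two auxiliary coordinates, which move only by small amounts. The
\emph{anchor} $a$ supplies the free step needed to plan the swing. After
the swing, the \emph{decoy} $d$ promises a larger Newton gain than the
anchor. It is selected instead, but reaches its bound almost at once.

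\begin{theorem}\label{thm:cycle}
For every $\bar\omega>2$ there are $\gamma,C>0$ and a non-empty open set of
datasets with twelve examples such that the following holds for the
Gaussian kernel, the starting point $\alpha=0$, every $\varepsilon\le1$ and
every order of the data. A variant which guards no planning step of ratio
below $\bar\omega$ never stops. Its iterates converge to a cycle of period
ten, and $f$ stays bounded away from $f^*$.
\end{theorem}

\begin{proof}
\emph{The model.} Let $\delta>0$ be small. The coordinates are
$w,a_1,d_1,a_2,d_2$. With $z=w+(d_1-a_1)-(d_2-a_2)$ we set
\[
 F=-\frac{z^2}{2}-\sum_{k=1}^2\left[(d_k-a_k)+\frac\delta2(d_k-a_k)^2
   +\frac{1-2\delta}{2}\,a_k^2\right].
\]
This function is strictly concave. Its partial derivatives are
$\partial_wF=-z$, $\partial_{d_k}F=u_k$ and $\partial_{a_k}F=r_k-u_k$, where
\[
 u_k=(-1)^kz-1-\delta(d_k-a_k),\qquad r_k=-(1-2\delta)a_k .
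\]
The curvatures of $w$, $d_k$ and $a_k$ are $1$, $1+\delta$ and $2-\delta$.
By~\eqref{eq:ratio}, planning with $d_k$ and $a_k$ has ratio
$(2-\delta)/(1-2\delta)$, and planning with $w$ and $a_k$ has ratio
$\omega=(2-\delta)/(1-\delta)$. Both lie in $(2,\bar\omega)$ for small
$\delta$. Put
\[
 \nu=1-\frac{\omega\delta}{1+\delta}\in(0,1),\qquad
 h^*=\frac{\omega-2}{1+\nu}=\frac\delta2+\Order(\delta^2).
\]
We impose the bounds
\[
 d_k\ge0,\qquad a_k\ge-2h^*,\qquad w\ge w_0=-1-h^*-2h^*(1/\nu-1).
\]
After a translation their corner is the starting point $0$ of a model
(an additive constant in $F$ is irrelevant). The scores are
\[
 s_{a_k}^+=u_k+4r_k,\quad s_{a_k}^-=9u_k-4r_k,\quad
 s_{d_k}^+=6u_k,\quad s_{d_k}^-=-2u_k,\quad s_w^\pm=\mp h^*z .
\]
Their differences are positive multiples of the partial derivatives, as
required. The function and the scores are symmetric under exchanging the
sides $k=1,2$ and replacing $w$ by $-w$.

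\emph{One round.} A round on side~1 starts with $d_1=d_2=0$. Let
$h=-w-a_2-1$ at its start, so that $u_1=h-(1+\delta)(d_1-a_1)$ as long as
$w$ does not move. We will always have $0<h=\Order(\delta)$. The round
consists of five steps, whose selection we verify afterwards.
\begin{enumerate}
\item A free SMO step on $a_1$ gives $a_1=-h/(2-\delta)$.
\item A planning step on $d_1$ gives $d_1=h/(1+\delta)$, because the joint
 optimum of $d_1$ and $a_1$ is characterized by $u_1=r_1=0$.
\item A free SMO step on $a_1$ gives $a_1=0$ and $u_1=0$. Hence
 $-z=1+\delta h/(1+\delta)$.
\item A planning step increases $w$ by
 $\Delta=\omega\big(1+\delta h/(1+\delta)\big)=2+\Order(\delta)$. Now
 $\partial_{d_1}F=-\Delta$ and $\partial_{a_1}F=\Delta$. The planned step
 would increase $a_1$, so it is feasible.
\item A clipped SMO step gives $d_1=0$.
\end{enumerate}
The next round takes place on side~2. Its value of $h$ is
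\begin{equation}\label{eq:h}
 h'=(w+\Delta)-1=h^*-\nu(h-h^*)-a_2 .
\end{equation}
At the corner we have $a_2=-2h^*$ and $h=h^*+2h^*/\nu$. So the second round
has $h=h^*$. Each round leaves its anchor at zero, and hence all later
rounds have $h=h^*$, too. After the first swing, $w$ alternates between
$1+h^*$ and $-1-h^*>w_0$. Step~1 ends at $-h^*(3/2+\Order(\delta))$ in the
first round and at $-h^*(1/2+\Order(\delta))$ afterwards, which is above
$-2h^*$. This verifies (S2). From the third round on the run has period
ten.

\emph{The selection.} Throughout, $|z|=1+\Order(\delta)$,
$r_k=\Order(\delta)$ and $u_1+u_2=-2+\Order(\delta)$. The table lists the
scores of the active side and of $w$ before steps~1 to~4, in units of $h^*$
and up to $\Order(\delta)$. Here $c=3$ in the first round and $c=1$
afterwards.
\begin{center}\small
\begin{tabular}{l|c|ccccc|c}
step & $(u,r)$ & $s_a^+$ & $s_a^-$ & $s_d^+$ & $s_d^-$ & $|s_w^\pm|$
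 & largest\\ \hline
1, first round & $(1,2)$ & $9$ & $1$ & $6$ & $-2$ & $1$ & $s_a^+$\\
1, second round & $(-1,2)$ & $7$ & $-17$ & $-6$ & $2$ & $1$ & $s_a^+$\\
1, later rounds & $(1,0)$ & $1$ & $9$ & $6$ & $-2$ & $1$ & $s_a^-$\\
2 & $(c/2,c/2)$ & $5c/2$ & $5c/2$ & $3c$ & $-c$ & $1$ & $s_d^+$\\
3 & $(-c/2,c/2)$ & $3c/2$ & $-13c/2$ & $-3c$ & $c$ & $1$ & $s_a^+$\\
4 & $(0,0)$ & $0$ & $0$ & $0$ & $0$ & $1$ & $|s_w^\pm|$
\end{tabular}
\end{center}
In each row the largest score is eligible and matches the sign of the
partial derivative. Meanwhile the other side has $u=-2+\Order(\delta)$. Its
only positive score is $s_d^-$, which is not eligible. Before step~5 the
active decoy has the eligible score $s_d^-=4+\Order(\delta)$, and every
other score is negative or $\Order(\delta)$. This proves (S1) for small
$\delta$, which we now fix.

In step~3 the candidate is the selected coordinate. In step~5 it is the
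anchor, whose Newton gain $\Delta^2/(2(2-\delta))$ is smaller than the gain
$\Delta^2/(2(1+\delta))$ of the decoy. This is (S3).

\emph{Stability.} Let $\hat\beta$ be the starting point of the third round.
The coordinates above their bounds are $w,a_1,a_2$. Two rounds reset both
anchors to zero, and by~\eqref{eq:h} they multiply a deviation of $w$ by
$\nu^2$. So the eigenvalues of the return map are $\nu^2,0,0$, and the run
is stable by Lemma~\ref{lem:stable}.

Now raise one coordinate of the corner by a small $\tau$. If it is $d_2$,
then $s_{d_2}^-=4+\Order(\delta)$ is selected first, and a clipped step
returns to the corner. For any other coordinate, the newly eligible score
was already included in the comparisons above. The first two rounds then
remain strict and end near $\hat\beta$ with $d_1=d_2=0$. So these runs are
stable as well.

Lemma~\ref{lem:realize} with $n=5$ now yields the datasets, where we keep
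the perturbation so small that all ratios stay below $\bar\omega$. Finally,
$f^*-f$ is at least the exact gain of the selected pair, which is bounded
away from zero.
\end{proof}

In particular, neither (C) nor (E) suffices alone, even if it is applied
after every planning step. The example also bears on
\cite[Corollary~1]{pa}, which states that a monotone method converges if it
takes infinitely many free SMO steps selected by~\eqref{eq:wss}. In our
cycle two out of five iterations are of this kind, and no step loses more
than an arbitrarily small fraction of its Newton gain. So monotonicity
cannot be relaxed there by any fixed relative tolerance.

The converse is a small extension of the argument in~\cite{pa}, whose
bound $(1-\eta^2)\tilde g_B$ on the gain is void at $\eta=1$. We include a
proof. The fact that clipped steps cannot continue forever is
known~\cite{lopez}.

\begin{theorem}\label{thm:converge}
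Consider a variant which guards every planning step of ratio above $2$ and
applies (E) only together with (C). On every problem~\eqref{eq:QP} and from
every feasible point it stops if $\varepsilon>0$. For $\varepsilon=0$ it
stops at an optimum or its objective values converge to $f^*$.
\end{theorem}

\begin{proof}
Assume that the run is infinite. Merge each guarded planning step with its
successor into a double step. By (C) and (E), the successor gains at least
as much as the planned step. So a double step which starts on $B$ gains at
least $\omega\tilde g_B$. All other planning steps have $\omega\le2$ and do
not decrease $f$. Thus $f$ is monotone along the merged steps, and their
gains tend to zero.

Call a merged step \emph{good} if it is a double step or a single free SMO
step. Its first working set was selected by Newton gain from a collection
containing a pair of slope $\psi$. Hence it gains at least
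$\psi^2/(2\sigma)$, where $\sigma$ is the largest curvature.

Suppose that there are only finitely many good steps. As planning requires
a preceding free step, eventually all steps are clipped. A clipped step
moves one variable to a multiple of $C$ and, modulo $C$, adds its former
value to the other one. So modulo $C$ each variable remains a subset sum of
the values at the beginning of this phase. Only finitely many points can be
visited, although $f$ increases strictly. This is impossible.

Thus $\psi\to0$ along the good steps, which forces $\varepsilon=0$. For an
optimum $\alpha^*$, concavity gives
\[
 f^*-f(\alpha)\le G^T(\alpha^*-\alpha)
 \le\tfrac12\|\alpha^*-\alpha\|_1\,\psi(\alpha)
 \le\tfrac12\ell C\,\psi(\alpha).
\]
So $f\to f^*$ along the merged steps. The temporary loss inside a double
step is at most $\omega$ times its total gain. By~\eqref{eq:ratio} only
finitely many ratios occur, so this loss tends to zero.
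\end{proof}

\begin{corollary}\label{cor:threshold}
PA-SMO$(\eta)$ converges on every problem~\eqref{eq:QP} if and only if
$\eta\le1$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:converge} for $\eta\le1$, and
Theorem~\ref{thm:cycle} with $\bar\omega=1+\eta$ otherwise.
\end{proof}

\section{Comparison with Standard SMO}

The experiments in~\cite{pa} average over random permutations of the data,
in order to remove the influence of the initial tie. The following
separation is not affected by such averaging. Its planning steps have
ratios close to $4/3$, and all of them increase the objective.

\begin{theorem}\label{thm:slow}
For every $N$ there are $\gamma,C>0$ and a non-empty open set of datasets
with ten examples such that the following holds for the Gaussian kernel,
the starting point $\alpha=0$, every $\varepsilon\le1$ and every order of
the data. Standard SMO stops at the exact optimum after at most nine
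iterations. Every variant, including PA-SMO$(\eta)$ for every $\eta$,
performs more than $N$ iterations.
\end{theorem}

\begin{proof}
We use a model with four coordinates and a small $\delta>0$. With
$S=\beta_1+\beta_2+\beta_3+\beta_4$ let
\begin{align*}
 F={}&20S-\frac\delta2S^2-14\beta_1-18\beta_2-22\beta_3\\
 &-\frac{1+\delta}{2}(\beta_1^2+\beta_2^2+\beta_3^2)
 +\frac12(\beta_1\beta_2+\beta_1\beta_3+\beta_2\beta_3).
\end{align*}
This function is strictly concave. The scores are
$s_k^\pm=\pm\partial_kF$ for $k\le3$, $s_4^+=4$ and $s_4^-=4-\partial_4F$.
Write $u=(\partial_1F,\partial_2F,\partial_3F)$.

\emph{The planning run.} First let $\delta=0$, so that $\partial_4F=20$.
A step of size $\mu$ on a coordinate $k\le3$ lowers $u_k$ by $\mu$ and
raises the other two components by $\mu/2$. The first step leads from
$u=(6,2,-2)$ to $(0,5,1)$. Suppose that, up to a permutation, a free step
has produced $u=(0,a,6-a)$ with $5\le a<6$. The next two steps are a
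planning step of ratio $4/3$ and a free SMO step,
\[
 (0,\ a,\ 6-a)\ \to\
 \Big(\frac{2a}3,\ -\frac a3,\ 6-\frac a3\Big)\ \to\
 \Big(3+\frac a2,\ 3-\frac a2,\ 0\Big).
\]
Indeed, $a>4$ and $6-a/3>4>2a/3$, which gives (S1) and (S3), even among
the scores that are not eligible. All performed and planned steps increase
their coordinate, which gives (S2). We are back in the same situation with
$3+a/2\in[5,6)$ in place of $a$. By continuity, the first $N$ iterations
remain strict for small $\delta>0$ and all starting points near $0$. None
of them is clipped.

\emph{The SMO run.} We state $u$ up to errors that vanish as $\delta$ and
the starting point tend to zero. Two free steps give $\beta_1\approx6$,
$\beta_2\approx5$ and $u=(2.5,0,3.5)$. Now $s_4^+=4$ is the largest score.
The Newton step on $\beta_4$ gives $\partial_4F=0$ and
$u=(-17.5,-20,-16.5)$. Next $\beta_2$ is clipped to zero, which gives
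$u=(-20,-15,-19)$. Then $\beta_1$ is clipped to zero, which gives
$u=(-14,-18,-22)$. If $\beta_3$ was positive at the start, it is clipped
next. These steps have decreased $S$, so $\partial_4F>0$, and a last free
step reaches $\beta^*=(0,0,0,20/\delta)$. This is a strict run of at most
seven iterations.

\emph{Stopping.} By Lemma~\ref{lem:stable}(a) we can apply
Lemma~\ref{lem:realize} to these runs. It remains to make SMO stop at
$\beta^*$. In the proof of that lemma $s_0$ was subject only to (i) and
(ii). Let $\Lambda$ be the factor applied to the scores there, and take,
in the present coordinates,
\[
 s_0=4\Lambda+\Gamma(\beta_1+\beta_2+\beta_3)+\Gamma'(\beta_4-20/\delta).
\]
Condition (i) holds for large $\Gamma$ and $\Gamma'$. Each of the finitely
many iterations starts at a point with $\beta_4<20/\delta$, so (ii) holds
after increasing $\Gamma'$. At $\beta^*$, equation~\eqref{eq:after} gives
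\[
 G_{0-},\,G_{k+}\ <\ G_{4+}=G_{4-}\ <\ G_{0+},\,G_{k-}\qquad(k=1,2,3).
\]
The examples on the left belong only to $\Iup$, and those on the right
only to $\Idown$. Hence $\psi=0$. Under small perturbations the
inequalities persist, and so does the equality, since the last step is a
free step on pair~4.
\end{proof}

\section{Conclusion}

Planning ahead needs a safeguard, and the range of $\eta$ given
in~\cite{pa} is optimal up to its endpoint. For any larger value the
algorithm can cycle with the Gaussian kernel, and neither permuting nor
slightly perturbing the data prevents this. An implementation should apply
the safeguard directly after planning steps, as the text of~\cite{pa}
prescribes, and should not follow the printed order of the branches.

These are worst-case results, and they do not contradict the good
performance observed on benchmark data. The datasets of
Theorems~\ref{thm:cycle} and~\ref{thm:slow} involve widely separated
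scales, and we have not estimated how $\gamma$, $C$ and the size of the
open sets depend on $\bar\omega$ or $N$. We also leave open whether fewer
than six examples can make the basic method fail, and what happens when
several recent working sets are used for planning.

\end{document}
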